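# The Optimizer Trap in Subspace-Protected Continual Learning: A Sharp Threshold for Projected Adam on Quadratic Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many continual learners preserve knowledge by projecting each Adam update away from a protected subspace. The constraint forces some loss on the new task. We show that enforcing it in this way can cost far more, and we locate where the extra cost begins. We study quadratic tasks with bounded condition number, Gaussian gradient noise with equal coordinate variances, small decaying steps, and no weight decay. The protected subspace of $\mathbb R^d$ has rank $d^{o(1)}$, and it and the direction of the gradient it blocks are uniformly random. The initial gradient is small relative to the noise. One signal-to-noise ratio $\gamma$ then decides the outcome, with high probability. For $\gamma<1$, the loss converges to $1+o(1)$ times the constrained minimum. For $\gamma>1$, it climbs to at least $d^{1/\gamma-o(1)}$ times that minimum, far above its initial value, and any limit of the iterates has at least $d^{1-o(1)}$ times that minimum. The limit exists almost surely if the Hessian is diagonal or preserves the subspace. In that case all but a vanishing fraction of the lost plasticity can be recovered without releasing any protected direction.

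## 1 Introduction

A model that learns tasks in sequence must change without damaging what it already does. Subspace protection forbids movement along directions that matter to earlier tasks (Farajtabar et al., 2020; Saha et al., 2021).

Anonymous (2026) call the avoidable cost of such protection a *stability trap*. They ask how the lost adaptation divides between what preservation requires and what the mechanism adds. Their theory treats projected gradient descent, which converges to the best loss the constraint allows. Their method, Budgeted Functional Protection (BFP), uses a different update: Adam computes its moments from raw gradients, and the resulting step is projected. They observe that one such step can go uphill, and leave the dynamics to experiment.

We answer their question for this update on quadratic tasks, taking the constraint as the preservation requirement. Adam's mean step is bounded in each coordinate, and training can stop only when this step lies in the protected subspace. If the blocked gradient is small relative to the noise, the two conditions are compatible near the constrained optimum. Beyond a critical size they are not. The surplus gradient then accumulates on a few coordinates, where it is very expensive.

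We make three contributions, under the noise and step-size assumptions of Section 4.

- **A sharp threshold.** For random protection of rank $d^{o(1)}$, bounded condition number and a noise-dominated start, the ratio of actual to necessary loss jumps at $\gamma=1$. It passes from a limit of $1+o(1)$ to a peak polynomial in $d$.
- **The long-run cost.** Above the threshold, for random protection of any rank $r=o(d)$, every possible limit has ratio at least $(d/r)^{1-o(1)}$. For arbitrary subspaces and two classes of Hessians, we prove convergence and identify the limit.
- **An attribution.** The known device of also projecting before Adam removes the whole excess under the same constraint. A release experiment can therefore measure mostly an optimizer effect.

## 2 Related Work

**Subspace protection with Adam.** Adam-NSCL projects the Adam step (S. Wang et al., 2021). Its plasticity argument shows alignment with the unprojected step, which does not imply descent. Chavan et al. (2026) and BFP use the same order of operations. Hu et al. (2026) identify a retention failure in the opposite order, where modified gradients enter the moments. The survey of Jin (2026) lists the interaction of constraints and optimizers among its open problems.

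**Constrained adaptive optimization.** It is classical that scaling in one metric and projecting in another can fail (Gafni & Bertsekas, 1984). AdaGrad projects in its own metric (Duchi et al., 2011). Q. Wang et al. (2026) analyze an equality-constrained Adam built on projected gradients, and Helcig & Alistarh (2026) also project before Adam. The remedy in Section 5.4 is thus not new. We know of no earlier threshold, or law for the typical cost, for the raw-moment update.

**Mean dynamics.** We use the Adam vector field of Dereich & Jentzen (2024) and the ODE method (Benaïm, 1999). Balles & Hennig (2018) interpret Adam as a noise-damped sign method. Our time-weighted velocity energy adapts a device from convex gradient flows (Brézis, 1973) to a flow that need not be a gradient flow. The transition resembles condensation in zero-range processes (Evans & Hanney, 2005).

## 3 Preliminary Study

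Can training destroy a solution that is already optimal under the constraint? Let $\psi(x)\in(-1,1)$ be Adam's mean step in a coordinate with mean gradient $x$. Take $f(\theta)=\frac12\|\theta\|^2$ and protect the single direction $u=(2,1,\dots,1)$. Put $x_0=\psi^{-1}(1/2)$ and start at $\theta_0=2x_0u$, the constrained minimizer.

By Theorem 3(a) below, the iterates converge almost surely to a point with $\psi(\bar\theta)=\lambda u$. The first coordinate forces $\lambda<1/2$, so $\bar\theta_i<x_0$ for $i\ge2$. Since $u\cdot\theta=2x_0(d+3)$ is conserved, $\bar\theta_1>x_0(d+7)/2$. Hence

$$f(\bar\theta)/f(\theta_0)>d/16 .$$

The results below show when such behavior is typical.

## 4 Method

### 4.1 Learning setup

Let $\mathcal S\subset\mathbb R^d$ be the protected subspace, of dimension $r$, and let $P$ project orthogonally onto $\mathcal S^\perp$. At step $k$ the learner observes $X_k=\nabla f(\theta_{k-1})+\xi_k$. The $\xi_k$ are i.i.d. centered Gaussian vectors with coordinate variances $\sigma^2>0$ and arbitrary correlations. Starting from $m_0=v_0=0$, *projected Adam* is

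$$
\begin{gathered}
m_k=\beta_1m_{k-1}+(1-\beta_1)X_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)X_k^2,\\
\theta_k=\theta_{k-1}-\eta_kP\,\frac{m_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+\epsilon}.
\end{gathered}\tag{1}
$$

Scalar operations act coordinatewise. We assume $0\le\beta_1\le\beta_2<1$, $\beta_2\ge3/4$ and $\epsilon>0$, which covers the usual defaults. The steps are $\eta_k=(k+k_0)^{-q}$ with $0<q\le1$ and $k_0\ge0$. Elapsed time is $\tau_k=\sum_{j\le k}\eta_j$.

Except in Section 5.4, the task is

$$f(\theta)=\tfrac12(\theta-\theta_\star)^\top H(\theta-\theta_\star),\qquad 0\prec\mu I\preceq H\preceq\kappa\mu I .$$

Let $f_{\mathcal S}$ be its minimum on the feasible set $\theta_0+\mathcal S^\perp$. The gradient $g_{\mathcal S}\in\mathcal S$ at that minimizer is the *blocked gradient*. When $f_{\mathcal S}>0$, we measure the mechanism's cost by the *amplification*

$$A_k=f(\theta_k)/f_{\mathcal S}\ge1 .$$

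### 4.2 The response of Adam

Put $a_j=(1-\beta_1)\beta_1^j$ and $b_j=(1-\beta_2)\beta_2^j$. For independent standard Gaussians $Z_j$, define

$$\mathcal U(x_0,x_1,\dots)=\frac{\sum_{j\ge0}a_jx_j}{(\sum_{j\ge0}b_jx_j^2)^{1/2}+\epsilon},\qquad \psi(x)=\mathbb E\,\mathcal U\big((x+\sigma Z_j)_j\big).$$

Appendix A shows that $\psi$ increases from $-1$ to $1$ and that (1) follows the flow

$$\dot\theta=-P\psi(\nabla f(\theta)).\tag{2}$$

The effective noise level $\bar\sigma=1/\psi'(0)$ tends to $\sigma+\epsilon$ as $\beta_2\to1$ with $\beta_1$ fixed. The control parameter is

$$\boxed{\ \gamma=\frac{2\log(d/r)\,\|g_{\mathcal S}\|^2}{d\,\bar\sigma^2}\ }\tag{3}$$

### 4.3 Random protection

In the *random model*, $d\to\infty$ while $\kappa,\gamma,\beta_1,\beta_2$ and $\epsilon/\sigma$ stay fixed. The subspace $\mathcal S$ is uniformly distributed. Given $\mathcal S$, the vector $g_{\mathcal S}$ is uniform on the sphere in $\mathcal S$ determined by (3). The free component of $\theta_0-\theta_\star$ is arbitrary.

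The Hessian is either any deterministic matrix within the condition-number bound, or any such matrix with $H\mathcal S=\mathcal S$. The second option is the uncoupled-curvature hypothesis of Anonymous (2026, Theorem 1) for full release. "With high probability" refers to the draw of the instance as $d\to\infty$.

## 5 Results

We ask when the trap begins (Q1), what it costs in the long run (Q2), what holds for a given subspace (Q3), and how much of it is avoidable (Q4). Full proofs are in Appendix B.

### 5.1 Q1: When does the optimizer add to the cost of protection?

**Theorem 1 (Sharp threshold).** *In the random model, let $r=d^{o(1)}$ and $\|\nabla f(\theta_0)\|^2=o(d\sigma^2)$. With high probability, the instance is such that the following holds with noise probability tending to one as $k_0\to\infty$.*

*(a) If $\gamma<1$, then $\theta_k$ converges and $\lim_kA_k=1+o(1)$.*

*(b) If $\gamma>1$ and $\alpha\in(\frac1{2\gamma},\frac1\gamma)$ is fixed, then*

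$$\max\{A_k:\ \tau_k\le d^{\alpha}\bar\sigma/\mu\}\ \ge\ d^{\,2\alpha-1/\gamma-o(1)} .$$

*Consequently, $\sup_kA_k\ge d^{1/\gamma-o(1)}$ when $\gamma>1$.*

The initial condition is equivalent to $A_0=o(\log d)$. It holds whenever the constraint blocks a fixed fraction of the initial loss. In case (b), training therefore makes the loss polynomially larger than it was at the start.

*Proof sketch.* Random subspaces are nearly orthogonal to the nonlinear part of $\psi$. This makes (2) contract toward a reference point, which is an equilibrium when $\gamma<1$. When $\gamma>1$, about $d^{1-1/\gamma}$ coordinates would need a mean step larger than one. An energy argument shows that the protected part of the mean step stays nearly constant for polynomial time. Those coordinates therefore drift at a speed bounded away from zero.

For an interpretation, suppose $H\mathcal S=\mathcal S$. Then $\|g_{\mathcal S}\|^2=\rho\|\nabla f(\theta_0)\|^2$, where $\rho$ is the intercepted energy fraction of Anonymous (2026), evaluated on the mean gradient. For batch size $B$, let $B_{\rm noise}=Bd\sigma^2/\|\nabla f(\theta_0)\|^2$ be the gradient noise scale (McCandlish et al., 2018). Then

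$$\gamma=2\rho\log(d/r)\,(\sigma/\bar\sigma)^2\,B/B_{\rm noise}.$$

**Takeaway (Q1).** Increasing the batch size by a constant factor can turn nearly optimal learning into polynomial growth of the loss.

### 5.2 Q2: How large is the cost in the long run?

**Theorem 2 (Long-run amplification).** *In the random model, let $\gamma>1$ and $r=o(d)$. With high probability, for every start and every $k_0$, the following hold almost surely.*

*(a) If $\theta_k$ converges, then $\lim_kA_k\ge(d/r)^{1-o(1)}$.*

*(b) If $H$ is diagonal or $H\mathcal S=\mathcal S$, then $\theta_k$ converges and $\lim_kA_k=O(d)$. For $r=d^{o(1)}$, the limit is therefore $d^{1-o(1)}$.*

*(c) If $r\log d\le\sqrt d$, then $\limsup_kA_k\ge c\log d$ for a constant $c>0$, whether or not $\theta_k$ converges.*

*Proof sketch.* A vector of $\mathcal S$ inside the unit cube accounts for at most a fraction $\gamma^{-1/2}+o(1)$ of the blocked gradient. At an equilibrium the remainder sits on nearly saturated coordinates. These are few, and $\mathcal S$ has little weight on them.

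**Takeaway (Q2).** Longer training does not remove the excess.

### 5.3 Q3: What holds for a given protected subspace?

Let $\Psi(x)=\int_0^x\psi$. Let $\mathcal Y$ be the set of unit vectors in $\mathcal S\cup H^{-1}\mathcal S$, and put $K=\sqrt d\max_{x\in\mathcal Y}\|x\|_4^2$. Thus $K^2$ is the largest kurtosis of these vectors.

**Theorem 3 (Arbitrary subspaces).** *Fix any $\mathcal S$, $\theta_0$ and $k_0$.*

*(a) If $H\mathcal S=\mathcal S$, then $\theta_k$ converges almost surely to the feasible minimizer of $\sum_i\Psi(\partial_if)$. If $H$ is diagonal, the same holds for $\sum_i\Psi(\partial_if)/H_{ii}$. The limit satisfies $\psi(\nabla f)\in\mathcal S$.*

*(b) Let $H$ be general, $g_{\mathcal S}\ne0$ and $\delta\in(0,1]$. Suppose every $y\in\mathcal S$ with $\|y\|_\infty\le\bar\sigma$ has $\|y-g_{\mathcal S}\|\ge\delta\|g_{\mathcal S}\|$. Then almost surely*

$$\limsup_k\|\nabla f(\theta_k)\|\ge c\,\delta\,\bar\sigma\sqrt d/(\kappa^2K),$$

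*where $c>0$ depends only on $\beta_1,\beta_2$ and $\epsilon/\sigma$.*

**Takeaway (Q3).** Since $\Psi(x)\sim|x|$ for large $|x|$, the objective in (a) is a smoothed $\ell_1$ norm. Projected Adam solves a form of basis pursuit (Chen et al., 1998), which favors a sparse residual over a small squared one.

### 5.4 Q4: How much of the loss is avoidable?

**Proposition 4 (General losses).** *For almost every $\mathcal S$ of rank $1\le r<d/2$, the following holds for every $f$ with Lipschitz gradient. Almost surely, (1) does not converge to a point with $P\nabla f=0$ and $\nabla f\ne0$.*

**Proposition 5 (Projecting twice).** *Let $f$ be strongly convex with Lipschitz gradient, and replace $X_k$ by $PX_k$ in (1). For every $\mathcal S$ and $\sigma>0$, the iterates converge almost surely to the constrained minimizer.*

Consider a paired release experiment in the setting of Theorem 2(b). The fully released branch converges to loss zero, so the long-run gain from release is $f_{\mathcal S}\lim_kA_k$. By Proposition 5, the constraint itself accounts only for $f_{\mathcal S}$. The moments in (1) start at zero, so an optimizer reset does not remove the difference.

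**Takeaway (Q4).** In this setting, the constraint is responsible for at most a fraction $(r/d)^{1-o(1)}$ of the long-run gain from full release.

## 6 Conclusion

For well-conditioned quadratics with random low-rank protection and a noise-dominated start, projecting after Adam is asymptotically harmless below $\gamma=1$ and polynomially costly above it. Measurements of protection-induced plasticity loss should include a control that projects twice.

The results have limits. For general $H$ above the threshold, we do not prove convergence, and we leave open whether the peak exponent $1/\gamma$ can be raised to one. The threshold is asymptotic, and the required $k_0$ depends on the instance. It does not cover weight decay, which BFP uses, unequal noise variances, or learned subspaces. We ran no experiments and do not claim that the runs of Anonymous (2026) lie above the threshold.

## References

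- Anonymous. The stability trap in multimodal foundation model continual learning. Submission to ICLR 2027, 2026.
- L. Balles and P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. *ICML*, 2018.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- H. Brézis. *Opérateurs maximaux monotones*. North-Holland, 1973.
- A. Chavan et al. Towards continual learning: Mitigating forgetting with subspace tuning. arXiv:2610.22293, 2026.
- S. Chen, D. Donoho, and M. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 1998.
- S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- M. Evans and T. Hanney. Nonequilibrium statistical mechanics of the zero-range process and related models. *J. Phys. A*, 2005.
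- M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.
- E. Gafni and D. Bertsekas. Two-metric projection methods for constrained optimization. *SIAM J. Control Optim.*, 1984.
- M. Helcig and D. Alistarh. Model compression with exact budget constraints via Riemannian manifolds. arXiv:2605.00649, 2026.
- Y. Hu, Z. Yu, Z. Cheng, W. Liu, and L. Song. Hidden failure modes of gradient modification under Adam in continual learning, and adaptive decoupled moment routing as a repair. arXiv:2604.22407, 2026.
- Z. Jin. What to protect, and how: A unified view of subspace protection in parameter-efficient adaptation of language models. arXiv:2612.31557, 2026.
- S. McCandlish et al. An empirical model of large-batch training. arXiv:1812.06162, 2018.
- G. Saha, I. Garg, and K. Roy. Gradient projection memory for continual learning. *ICLR*, 2021.
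- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Q. Wang, C. Piermarini, Y. Zhu, and F. Curtis. Projected stochastic momentum methods for nonlinear equality-constrained optimization for machine learning. arXiv:2601.11795, 2026.
- S. Wang, X. Li, J. Sun, and Z. Xu. Training networks in null space of feature covariance for continual learning. *CVPR*, 2021.

## A Technical Details

We use two standard facts (see Vershynin, 2018). A 1-Lipschitz function of independent standard Gaussians deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$. If $r=o(d)$, all singular values of a $d\times r$ standard Gaussian matrix are $(1+o(1))\sqrt d$ with high probability.

Write $\operatorname{hub}(x)=\sum_i\min(x_i^2,|x_i|)$. It satisfies $\operatorname{hub}(x)\ge\min(\|x\|^2,\|x\|)$.

### A.1 Shape of the response

**Lemma 6.** *The function $\psi$ is smooth and odd, with $0<\psi'(x)\le\psi'(0)$, $\psi'(0)-\psi'(x)\le Cx^2$ and $\psi(\infty)=1$. The ratio $\psi(x)/x$ is strictly decreasing for $x>0$.*

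*Proof.* Scale so that $\sigma=1$. The Laplace representation of $e^{-y\sqrt v}$, integrated against $e^{-\epsilon y}dy$, gives

$$\frac1{\sqrt v+\epsilon}=\int_0^\infty\frac{e^{-tv}E(t)}{\sqrt{\pi t}}\,dt,\qquad E(t)=\int_0^\infty2ze^{-z^2-2\epsilon z\sqrt t}\,dz .$$

Define

$$M(t)=\sum_j\frac{a_j}{1+2tb_j},\qquad Y(t)=\sum_j\frac{tb_j}{1+2tb_j},\qquad D(t)=\prod_j(1+2tb_j)^{-1/2}.$$

Integrating out the Gaussians yields

$$\psi(x)=x\int_0^\infty e^{-x^2Y(t)}\,\frac{M(t)D(t)E(t)}{\sqrt{\pi t}}\,dt .\tag{4}$$

Here $Y(t)\le t$ and $D$ decays faster than any power. Thus $\psi$ is smooth and odd, and $\psi(x)/x$ strictly decreases for $x>0$. Differentiating and using $0\le1-(1-2z)e^{-z}\le3z$ gives $0\le\psi'(0)-\psi'(x)\le Cx^2$.

The function $Y$ increases from $0$ to $\infty$. For $x>0$, substitute $z=x^2Y(t)$:

$$\psi(x)=\int_0^\infty\frac{e^{-z}}{\sqrt{\pi z}}\,\Theta(z/x^2)\,dz,\qquad \Theta(Y(t))=M(t)E(t)\sqrt{\frac{Y(t)}t}\,\frac{D(t)}{Y'(t)} .$$

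We have $\Theta(0+)=1$ and $E'<0$, while $M$ and $Y/t$ decrease. Since $b_j\le b_0\le1/4$,

$$\Big(\log\frac D{Y'}\Big)'=-\sum_j\frac{b_j}{1+2tb_j}+\frac{4\sum_jb_j^2(1+2tb_j)^{-3}}{\sum_jb_j(1+2tb_j)^{-2}}\le\frac{-1+4b_0}{1+2tb_0}\le0 .$$

Hence $\Theta'<0$. Fatou's lemma gives $\psi'(x)>0$, and monotone convergence gives $\psi(\infty)=1$. ∎

Undoing the scaling in (4) also shows

$$\psi'(0)=\mathbb E\,\frac{\sum_ja_jZ_j^2}{\sigma(\sum_jb_jZ_j^2)^{1/2}+\epsilon},$$

which tends to $1/(\sigma+\epsilon)$ as $\beta_2\to1$.

### A.2 From the iterates to the flow

Let $f$ have Lipschitz gradient and put $F=P\psi(\nabla f)$. For the twice-projected variant, put $F=P\big(\psi_i((P\nabla f)_i)\big)_i$, where $\psi_i$ is the response at the variance of $(P\xi)_i$. At variance zero, $\psi_i(x)=x/(|x|+\epsilon)$. Constants in this subsection may depend on the instance but not on $k_0$.

**Lemma 7.** *For either variant, the steps can be divided into deterministic blocks, of durations $\Delta_j$, whose initial iterates satisfy*

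$$x_{j+1}=x_j-\Delta_j\big(F(x_j)+e_j\big),\qquad e_j\in\mathcal S^\perp .$$

*The iterates move by $O(\Delta_j)$ within block $j$. Almost surely $\Delta_j+\|e_j\|\to0$. Moreover, $\sup_j(\Delta_j+\|e_j\|)\to0$ in probability as $k_0\to\infty$.*

*Proof.* Since $a_j\le b_j/(1-\beta_2)$, Jensen's inequality shows that $\mathcal U$ is bounded and that

$$|\mathcal U(x)-\mathcal U(x')|\le C\Big(\sum_jb_j(x_j-x_j')^2\Big)^{1/2}\le C\sum_j\beta_2^{j/2}|x_j-x'_j| .\tag{5}$$

Each coordinate of the Adam step equals $(1+O(\beta_2^k))\,\mathcal U(X_k,\dots,X_1,0,\dots)$, and so is bounded.

Give the block that follows step $t$ the length $n=\lceil(t+k_0+1)^{q/2}\rceil$. Its duration is at most $4/n$, and its step sizes agree up to a factor $1+O(1/n)$.

Put $g=\nabla f(\theta_t)$. Compare the inputs with $g+\xi_l'$, $l\in\mathbb Z$, where $\xi'_l=\xi_l$ for $l>t$ and the other $\xi_l'$ are fresh copies. Within the block the two sequences differ by $O(1/n)$. At time $t-i$ they differ by at most $C(1+i)+\|\xi_{t-i}\|+\|\xi'_{t-i}\|$, where $\xi_l=0$ for $l\le0$. By (5), the two block averages of the step differ by at most $W/n$, where $W$ has uniformly sub-Gaussian tails.

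Given $\theta_t$, each coordinate of the comparison average has mean $\psi(g_i)$. By (5) it is a $C/\sqrt n$-Lipschitz function of independent Gaussians. Hence

$$\Pr\big(\|e_j\|>Cn^{-1/4}\big)\le Ce^{-c\sqrt n}.$$

Block $j$ has $n\ge(j+k_0)^{q/2}$, so Borel–Cantelli and a union bound finish the proof. For the variant, replace every input by its projection. ∎

**Lemma 8.** *The following hold for either variant.*

*(i) Almost surely, if $\theta_k$ converges then its limit is a zero of $F$.*

*(ii) As $k_0\to\infty$, the iterates converge in probability to the solution of $\dot\theta=-F(\theta)$, uniformly on bounded time intervals.*

*(iii) Let $V$ be strongly convex with Lipschitz gradient on the feasible set, with minimum $V(\bar\theta)=0$. If*

$$\nabla V\cdot F\ge c\min(\|\theta-\bar\theta\|^2,\|\theta-\bar\theta\|)$$

*on that set, then $\theta_k\to\bar\theta$ almost surely. If the inequality holds on $\{V\le v\}$ and $V(\theta_0)<v$, then $\theta_k\to\bar\theta$ with probability tending to one as $k_0\to\infty$.*

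*Proof.* Part (i) follows from $\sum_j\Delta_j=\infty$, and (ii) from Gronwall's inequality. For (iii), put $D_j=\|x_j-\bar\theta\|$. Then

$$V(x_{j+1})\le V(x_j)-\Delta_j\big[c\min(D_j^2,D_j)-C\|e_j\|D_j-C\Delta_j\big].$$

Fix $v_0>0$. Once $\Delta_j+\|e_j\|$ is small enough, $V$ falls by a fixed multiple of $\Delta_j$ whenever it exceeds $v_0$, and it cannot jump from below $v_0$ to above $2v_0$. Thus $\limsup V\le2v_0$. In the local case, the same observation with $2v_0<v$ shows that the $x_j$ stay in $\{V\le v\}$ when $\sup_j(\Delta_j+\|e_j\|)$ is small. ∎

## B Proofs

### B.1 Units and restricted geometry

Measure gradients in units of $\bar\sigma$, and parameters and time in units of $\bar\sigma/\mu$. Then $\psi'(0)=1$ and $I\preceq H\preceq\kappa I$. Write $g=\nabla f$. The amplification is within a factor $\kappa$ of $\|g\|^2/\|g_{\mathcal S}\|^2$.

For $\bar x$ in a bounded interval and all $x\ne\bar x$, Lemma 6 gives

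$$|\psi(x)-\psi(\bar x)|\asymp\min(|x-\bar x|,1),\qquad 0\le\frac{x-\bar x}{\psi(x)-\psi(\bar x)}-1\le C(|x|+|\bar x|).\tag{6}$$

For the second bound, use $1-\psi'(x)\le Cx^2$ when $|x-\bar x|\le1$, and the first bound otherwise.

Define the seminorm $N(v)=\max_{x\in\mathcal Y}x\cdot v$. Let $\Pi$ project onto $\mathcal S$ along $(H^{-1}\mathcal S)^\perp=H\mathcal S^\perp$. A vector $g$ is the gradient at a feasible point exactly when $\Pi g=g_{\mathcal S}$.

**Lemma 9 (Restricted monotonicity).**

*(i) $\|\Pi v\|\le\kappa N(v)\le\kappa\|v\|$.*

*(ii) If $\Pi(u+v)=0$, then $(u+v)\cdot Pu\ge\|u\|^2/(6\kappa^2)+u\cdot v-2\kappa^2N(v)^2$.*

*(iii) If $v_i=\omega_iu_i$ with all $\omega_i\ge0$, then $N(v)^2\le Kd^{-1/2}\|\omega\|\;u\cdot v$.*

*Proof.* (i) For $y=\Pi v$, we have $\|y\|^2/\kappa\le y\cdot H^{-1}y=v\cdot H^{-1}y\le N(v)\|y\|$.

(ii) Since $(I-P)u=-\Pi(Pu+v)$, part (i) gives $\|(I-P)u\|\le\kappa(\|Pu\|+N(v))$. Therefore

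$$(u+v)\cdot Pu=\|Pu\|^2+u\cdot v-v\cdot(I-P)u\ge\tfrac12\|Pu\|^2+u\cdot v-\tfrac32\kappa^2N(v)^2 .$$

Now use $\|u\|^2\le3\kappa^2\|Pu\|^2+2\kappa^2N(v)^2$.

(iii) For $x\in\mathcal Y$, we have $(x\cdot v)^2\le(\sum_i\omega_iu_i^2)(\sum_i\omega_ix_i^2)\le(u\cdot v)\|\omega\|\|x\|_4^2$. ∎

### B.2 Arbitrary subspaces

*Proof of Theorem 3(a).* Each objective is strictly convex and coercive. Their gradients are $H\psi(g)$ and $\psi(g)$, respectively. In both cases the feasible minimizer $\bar\theta$, with task gradient $\bar g$, satisfies $P\psi(\bar g)=0$. Put $u=\psi(g)-\psi(\bar g)$.

If $H\mathcal S=\mathcal S$, take $V=\frac12(\theta-\bar\theta)^\top H(\theta-\bar\theta)$. Then $g-\bar g\in\mathcal S^\perp$, so $\nabla V\cdot F=(g-\bar g)\cdot u$. If $H$ is diagonal, take $V=\frac12\|\theta-\bar\theta\|^2$, so that $\nabla V\cdot F=\sum_i(g_i-\bar g_i)u_i/H_{ii}$. By (6), both are at least $c\operatorname{hub}(g-\bar g)$, with $c$ depending on $\bar g$. Apply Lemma 8(iii). ∎

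*Proof of Theorem 3(b).* Write $s=\psi(g)$ and $n=g-s$. By (6) and Lemma 9(iii), on $\|g\|\le R$ we have $N(n)^2\le\iota\,n\cdot s$, where $\iota=CKR/\sqrt d$. Choose $R$ so that $\iota=\delta/(16\kappa^2)$.

Suppose that $\limsup_k\|\nabla f(\theta_k)\|<R$ on a path satisfying Lemma 7. Take a weak limit of the $\Delta_j$-weighted empirical laws of $\nabla f(x_j)$, and denote its averages by $\langle\cdot\rangle$. Telescoping the bounded sequences $x_j$ and $f(x_j)$ gives $\langle Ps\rangle=0$ and $\langle g\cdot Ps\rangle=0$.

Put $\bar s=\langle s\rangle$, $\bar n=\langle n\rangle$ and $Q=\langle n\cdot s\rangle$. Then $\bar s\in\mathcal S$ and $\|\bar s\|_\infty\le1$. Also $N(\bar n)^2\le\iota Q$ and $\langle N(n-\bar n)^2\rangle\le4\iota Q$. Average Lemma 9(ii) with $u=s-\bar s$ and $v=n-\bar n$:

$$0\ge Q-\bar s\cdot\bar n-8\kappa^2\iota Q\ge Q/2-\|\bar s\|N(\bar n).$$

It follows that $N(\bar n)\le2\iota\|\bar s\|$. Since $g_{\mathcal S}=\bar s+\Pi\bar n$, we obtain $\|\bar s-g_{\mathcal S}\|\le\delta\|\bar s\|/8$. Hence $\|\bar s-g_{\mathcal S}\|\le\delta\|g_{\mathcal S}\|/7$, contrary to the hypothesis. ∎

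*Proof of Proposition 4.* By Lemma 8(i), such a limit gives $g\neq0$ with $g,\psi(g)\in\mathcal S$. If these vectors are parallel, Lemma 6 forces all nonzero $|g_i|$ to be equal. Then $\mathcal S$ contains one of finitely many lines, a null event.

Otherwise $r\ge2$. The pairs $(g,\mathcal S)$ with $g,\psi(g)$ independent and contained in $\mathcal S$ form a smooth manifold of dimension $d+(r-2)(d-r)<r(d-r)$. Its image in the Grassmannian is null. ∎

*Proof of Proposition 5.* Let $V$ be $f$ minus its feasible minimum, attained at $\bar\theta$. Then

$$\nabla V\cdot F=\sum_i(Pg)_i\,\psi_i((Pg)_i)\ge c\operatorname{hub}(Pg).$$

Strong convexity gives $\|Pg\|\ge c\|\theta-\bar\theta\|$. Apply Lemma 8(iii). ∎

### B.3 Random subspaces and the long-run cost

From here on, statements about the instance hold with high probability, and constants do not depend on $d$. Put $L=\log(d/r)$, so that $\|g_{\mathcal S}\|^2=\gamma d/(2L)$.

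Realize $\mathcal S$ as the range of a $d\times r$ standard Gaussian matrix $G$, with $g_{\mathcal S}$ a positive multiple of its first column $Z$. Let $\mathsf M=H^{-1}$ for deterministic $H$, and $\mathsf M=I$ when $H\mathcal S=\mathcal S$. In both cases $\mathsf M$ is deterministic and $H^{-1}\mathcal S=\mathsf M\mathcal S$. Every vector in $\mathcal Y$ is a bounded multiple of $Ge/\sqrt d$ or $\mathsf MGe/\sqrt d$ for a unit vector $e$.

For any deterministic nonnegative 1-Lipschitz function $\Phi$,

$$\sup_{\|e\|=1}\big|\Phi(Ge)-(\mathbb E\,\Phi(Z)^2)^{1/2}\big|\le C\sqrt{rL}.\tag{7}$$

Indeed, apply Gaussian concentration on a $\sqrt{r/d}$-net of size at most $e^{2rL}$, and use $\|G\|\le2\sqrt d$. The mean and root mean square of $\Phi(Z)$ differ by $O(1)$.

Apply (7) to $\|x\|_\infty$, $\|x\|_4$ and $\|(|x|-\sqrt{2L})_+\|$, and to their compositions with $\mathsf M$. For all $x\in\mathcal Y$ and all coordinate sets $T$, this gives

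$$\|x\|_\infty^2\le\frac{Cr\log d}d,\qquad \|x_T\|^2\le\frac{C(|T|+r)L}d,\qquad K\le C\ \text{ if }r\log d\le\sqrt d.\tag{8}$$

For fixed $\ell\in(0,1)$, (7) and Gaussian tail asymptotics give, uniformly in unit $e$,

$$\big\|(|Ge|-\ell\sqrt{2L})_+\big\|^2=d\,(r/d)^{\ell^2+o(1)}.$$

In particular $\|Ge\|_\infty\ge(1-o(1))\sqrt{2L}$. Thus every $h\in\mathcal S$ with $\|h\|_\infty\le1$ has the form $\lambda Ge$ with $|\lambda|\le(1+o(1))/\sqrt{2L}$, and it satisfies

$$\|h\|\le(\gamma^{-1/2}+o(1))\|g_{\mathcal S}\|,\qquad\|(|h|-\ell)_+\|^2\le d\,(r/d)^{\ell^2-o(1)}.\tag{9}$$

*Proof of Theorem 2.* (a) At a limit, $h=\psi(g)$ lies in $\mathcal S$, so (9) applies. Put $n=g-h$. Since $\Pi n=g_{\mathcal S}-h$ and $\gamma>1$, Lemma 9(i) gives $N(n)\ge c\|g_{\mathcal S}\|$.

Fix $\delta\in(0,1/4)$ and let $T=\{i:|h_i|>1-\delta\}$. By (9) with $\ell=1-2\delta$,

$$|T|\le d\,(r/d)^{(1-2\delta)^2-o(1)}.$$

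Off $T$, for any $\ell\in(0,1)$,

$$|n_i|\le C_\delta|h_i|^3\le C_\delta\big(4\ell^2|h_i|+2(|h_i|-\ell)_+\big).$$

Using (9) and then letting $\ell\to0$ gives $\|n_{T^c}\|=o(\|g_{\mathcal S}\|)$. Since $|n_i|\le|g_i|$, (8) yields

$$c\|g_{\mathcal S}\|^2\le N(n_T)^2\le C(|T|+r)L\,\|g\|^2/d .$$

Thus $\|g\|^2/\|g_{\mathcal S}\|^2\ge(d/r)^{(1-2\delta)^2-o(1)}$. Let $\delta\to0$.

(b) Theorem 3(a) gives convergence. Comparing the limit with the constrained minimizer gives

$$c\operatorname{hub}(g)\le\sum_i\Psi(g_i)\le\kappa\|g_{\mathcal S}\|^2/2.$$

Hence $\|g\|\le C\|g_{\mathcal S}\|^2$, and the amplification is $O(d/L)$.

(c) By (8) and (9), Theorem 3(b) applies with $K=O(1)$ and $\delta=(1-\gamma^{-1/2})/2$. Thus $\limsup\|g\|^2\ge cd$, and here $L\ge\frac12\log d$. ∎

### B.4 A reference point on both sides of the threshold

Now let $r=d^{o(1)}$. By (8), $K=O(1)$ and

$$\varrho:=\max_{x\in\mathcal Y}\|x\|_\infty=d^{-1/2+o(1)},\qquad N(v)\le\varrho\|v\|_1 .$$

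Fix $\delta\in(0,1/4)$, on which constants may now depend. Put $\chi(x)=\psi^{-1}(x)-x$ for $|x|\le1-\delta$, and extend $\chi$ continuously by constants. Let $\varphi(x)=x+\chi(x)$. Lemma 6 gives $0\le\chi'(x)\le C\min(x^2,1)$ almost everywhere. Hölder's inequality with four exponents equal to $4$ then gives

$$N(\chi(u)-\chi(v))\le C\,\frac{\|u\|^2+\|v\|^2}d\,\|u-v\|\qquad(u,v\in\mathcal S).\tag{10}$$

**Lemma 10.** *There is $y\in\mathcal S$ such that $\bar g=\varphi(y)$ satisfies $\Pi\bar g=g_{\mathcal S}$, and both $y$ and $\bar g$ lie within $o(\|g_{\mathcal S}\|)$ of $g_{\mathcal S}$. Moreover, $\|y\|_\infty\le\sqrt\gamma+o(1)$, and for fixed $0<\ell<\sqrt\gamma$,*

$$\#\{i:|y_i|>\ell\}=d^{1-\ell^2/\gamma+o(1)}.$$

*Proof.* Let $\lambda_0=\sqrt{\gamma/(2L)}$, so that $\|g_{\mathcal S}-\lambda_0Z\|=O_P(1)$. Choose $\lambda$ with $\mathbb E[Z_1\varphi(\lambda Z_1)]=\lambda_0$. Since $|\chi(x)|\le C|x|^3$, we have $\lambda=(1+o(1))\lambda_0$.

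The vector $w=\varphi(\lambda Z)-\lambda_0Z$ has independent centered coordinates, with $\mathbb E\,w_iZ_i=0$ and $|w_i|\le C|Z_i|$. Hence $\mathbb E(Z^\top\mathsf Mw)^2\le C\|\mathsf M\|_F^2\le Cd$. The other columns of $G$ are independent of $w$, so $\mathbb E\|G^\top\mathsf Mw\|^2\le Crd$. From $\Pi=G(G^\top\mathsf MG)^{-1}G^\top\mathsf M$ we get $\|\Pi w\|=O_P(\sqrt r)$.

The map $u\mapsto g_{\mathcal S}-\Pi\chi(u)$ on $\mathcal S$ therefore moves $\lambda Z$ by $O_P(\sqrt r)$. By (10), its Lipschitz constant on $\|u\|\le2\|g_{\mathcal S}\|$ is $o(1)$. So it has a fixed point $y$ with $\|y-\lambda Z\|=O_P(\sqrt r)$, and $\Pi\varphi(y)=g_{\mathcal S}$.

Also $\|\chi(y)\|\le C\|y\|_4^2\le C\|y\|^2/\sqrt d=o(\|g_{\mathcal S}\|)$. Finally, $\|y-\lambda Z\|_\infty\le\varrho\|y-\lambda Z\|=o(1)$. The remaining claims follow from Gaussian tails and binomial concentration. ∎

There is $c_1>0$ such that every feasible $g$ with $\|g-\bar g\|\le c_1\sqrt d$ satisfies

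$$(g-\bar g)\cdot P\big(\psi(g)-\psi(\bar g)\big)\ge c\operatorname{hub}(g-\bar g).\tag{11}$$

To see this, put $u=\psi(g)-\psi(\bar g)$ and $v=g-\bar g-u$. The coordinates of $\bar g$ are bounded, so (6) gives $v_i=\omega_iu_i$ with $\omega_i\ge0$ and $\|\omega\|\le C(c_1+o(1))\sqrt d$. For small $c_1$, Lemma 9(iii) gives $2\kappa^2N(v)^2\le u\cdot v/2$. By Lemma 9(ii), the left side of (11) is at least $u\cdot(u+v)/(6\kappa^2)$. Now apply (6).

Below, $\bar\theta$ is the feasible point with gradient $\bar g$, and $V=\frac12(\theta-\bar\theta)^\top H(\theta-\bar\theta)\asymp\|g-\bar g\|^2$. The initial condition gives $V(\theta_0)=o(d)$.

### B.5 Below the threshold

*Proof of Theorem 1(a).* Choose $\delta$ with $\sqrt\gamma<1-\delta$. Then $\psi(\bar g)=y$, so $P\psi(\bar g)=0$. By (11), Lemma 8(iii) applies on $\{V\le c_1^2d/(2\kappa)\}$ and gives $\theta_k\to\bar\theta$. Finally,

$$f(\bar\theta)-f_{\mathcal S}\le\tfrac12\|\bar g-g_{\mathcal S}\|^2=o(f_{\mathcal S}).\qquad∎$$

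### B.6 Above the threshold

*Proof of Theorem 1(b).* By Lemma 8(ii), it suffices to treat the flow (2) up to time $t_*=d^\alpha$. Write

$$s=\psi(g),\qquad h=(I-P)s,\qquad\dot\theta=h-s,\qquad \mathcal E=\dot\theta^\top H\dot\theta .$$

Choose $\delta$ so small that $(1+\delta)^2<\gamma$ and $\alpha<(1-2\delta)^2/\gamma$. Let $T=\{i:|y_i|>1-2\delta\}$. By Lemma 10, we can fix $\zeta=d^{-c_0}$, with $c_0>0$ small, such that

$$|T|\le\zeta^6d/t_*,\qquad\zeta^{-2}\le t_*/2 .$$

If $\|g(t)\|^2>d\,t_*$ at some $t\le t_*$, we are done, because $\alpha>2\alpha-1/\gamma$. Assume otherwise. Then Cauchy–Schwarz gives

$$\|g_T(t)\|_1\le\zeta^3d\qquad(t\le t_*).\tag{12}$$

We show that $h$ approaches $y$ and stays close to it until time $t_*$.

**Step 1: initial relaxation.** The vector $\psi(\bar g)-y$ has bounded entries and is supported on $T$, so $\|P\psi(\bar g)\|\le C\zeta^3\sqrt d$. While (11) applies,

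$$\dot V\le-c\operatorname{hub}(g-\bar g)+C\zeta^3\sqrt{dV}.$$

On $[0,\zeta^{-2}]$, $\sqrt V$ therefore grows by at most $C\zeta\sqrt d$. So $V=o(d)$ and (11) applies throughout that interval. Integrating gives a time $t_0\le\zeta^{-2}$ with $\operatorname{hub}(g-\bar g)\le\zeta^2d$. By (6), at this time $\|s-y\|^2\le C\zeta^2d$. The decomposition $s-y=Ps+(h-y)$ is orthogonal, so

$$\operatorname{hub}(g-\bar g)+\mathcal E+\|h-y\|^2\le C\zeta^2d\qquad\text{at }t_0.\tag{13}$$

**Step 2: the energy.** For $t\in[t_0,t_*]$, define

$$w=g-\varphi(h),\qquad J_i=\Psi(g_i)+\int_0^{h_i}\varphi(x)\,dx-g_ih_i,$$

$$\Lambda=\log d+\frac{t-t_0}2,\qquad\mathcal L=\sum_iJ_i+\Lambda\mathcal E .$$

We claim that on all of $[t_0,t_*]$,

$$\|h-y\|^2\le\sqrt\zeta\,d,\qquad\mathcal L\le\zeta d.\tag{14}$$

The first inequality implies $\|h\|=o(\sqrt d)$ and $\|h-y\|_\infty\le\varrho\,\zeta^{1/4}\sqrt d=o(1)$. Thus $h$ has bounded entries, and $|h_i|\le1-\delta$ off $T$. For $i\notin T$, Young's equality gives $J_i=\int_{\varphi(h_i)}^{g_i}(\psi(x)-h_i)\,dx$. By (6) and (12),

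$$
\begin{gathered}
J_i\asymp\min(w_i^2,|w_i|),\qquad|\dot\theta_i|\ge c\min(|w_i|,1)\qquad(i\notin T),\\
\sum_{i\in T}(|J_i|+|w_i|)\le C\zeta^3d .
\end{gathered}\tag{15}
$$

Since $w=(g-\bar g)+\varphi(y)-\varphi(h)$, we have $\operatorname{hub}(w)\le C\operatorname{hub}(g-\bar g)+C\|h-y\|^2$. So (13) and (15) give $\mathcal L(t_0)\le C\zeta^2d\log d$, and both inequalities in (14) are strict at $t_0$. By continuity, it suffices to improve both strictly on any interval $[t_0,t]$ where they hold.

**Step 3: few coordinates saturate.** On such an interval, (15) gives $\operatorname{hub}(w_{T^c})+\Lambda\mathcal E\le C\zeta d$. Let $\Omega=T\cup\{i:|w_i|>1\}$. Using (15) and $\Lambda\le t_*$,

$$|\Omega|\le|T|+C\mathcal E\le C\zeta d/\Lambda,\qquad\|w_{\Omega^c}\|^2\le C\mathcal E,\qquad\|w_\Omega\|_1\le C\zeta d .$$

Consequently,

$$N(w)^2\le C\mathcal E+\zeta^2d^{1+o(1)}.\tag{16}$$

From $\Pi(g-\bar g)=0$ we get $h-y=-\Pi\big(w+\chi(h)-\chi(y)\big)$. Lemma 9(i) and (10) give $\|h-y\|\le2\kappa N(w)$. Thus $\|h-y\|^2\le C\zeta d$, which improves the first inequality in (14).

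**Step 4: dissipation.** We have $\dot g=H\dot\theta\in\ker\Pi$ and $\dot{\mathcal E}=-2\dot g\cdot P\dot s$. Apply Lemma 9(ii) with $u=\dot s=\psi'(g)\dot g$ and $v=\dot g-\dot s$. Every product $u_iv_i$ is nonnegative. On $\Omega$,

$$N(v_\Omega)^2\le\varrho^2|\Omega|\,\|\dot g\|^2\le C\varrho^2d\,\zeta\,\mathcal E/\Lambda=o(1)\,\mathcal E/\Lambda .$$

Off $\Omega$ the $g_i$ are bounded, so $v_i=\omega_iu_i$ with $0\le\omega_i=1/\psi'(g_i)-1\le C|g_i|$. Also $\|g_{\Omega^c}\|\le C\|h\|+C\sqrt{\mathcal E}=o(\sqrt d)$. Lemma 9(iii) gives $N(v_{\Omega^c})^2=o(1)\,u\cdot v$. Therefore

$$\Lambda\dot{\mathcal E}\le-\frac{\Lambda\|\dot s\|^2}{3\kappa^2}+o(1)\,\mathcal E .$$

Since $\dot h\in\mathcal S$ and $\|\dot h\|\le\|\dot s\|$,

$$\sum_i\dot J_i=(s-h)\cdot\dot g-w\cdot\dot h\le-\mathcal E+N(w)\|\dot s\| .$$

Add these two bounds and $\dot\Lambda\mathcal E=\mathcal E/2$, and maximize over $\|\dot s\|$. Using (16) and $\Lambda\ge\log d$,

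$$\dot{\mathcal L}\le-\frac{\mathcal E}4+\frac{\kappa^2N(w)^2}\Lambda\le\frac{\zeta^2d^{1+o(1)}}\Lambda .$$

Because $\int_{t_0}^{t_*}dt/\Lambda\le2\log d$, we obtain $\mathcal L\le\zeta^2d^{1+o(1)}<\zeta d$. This proves (14).

**Step 5: drift.** We now know that $\|h-y\|_\infty=o(1)$ on $[t_0,t_*]$, while $|s_i|<1$ always. If $|y_i|>1+\delta$, then $\dot\theta_i=h_i-s_i$ keeps the sign of $y_i$ and has magnitude at least $\delta/2$. Lemma 10 counts these coordinates, so

$$\|g(t_*)-g(t_0)\|^2\ge\|\theta(t_*)-\theta(t_0)\|^2\ge c\,t_*^2\,d^{1-(1+\delta)^2/\gamma-o(1)} .$$

At one of the two times, the amplification is therefore at least $d^{2\alpha-(1+\delta)^2/\gamma-o(1)}$. Letting $\delta\to0$ proves the displayed bound in Theorem 1(b). Letting $\alpha\to1/\gamma$ proves the last assertion. ∎
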